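# An Area Law for Rescues in Large Fire Sale Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market of leveraged agents can collapse in a fire sale even when keeping all assets is also an equilibrium. We ask how much cash a regulator needs to rule out every equilibrium with sales, and which pattern of portfolio overlap makes this amount small. We consider fire sale games with even sales, post-sale prices and Lipschitz price impact. Balance sheets and price curves may differ across agents and assets.

For every holdings matrix, the rescue cost is at least the value of a convex program that compares debts with areas under the price curves, up to an error proportional to the concentration of ownership. Conversely, suppose that ownership and portfolios have average Herfindahl index at most $\eta$. Then random value-preserving swaps, chosen without knowledge of the shock, make the expected rescue cost equal to this value up to a fraction $O(\eta^{1/4})$ of the market.

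This yields a polynomial-time design algorithm. For a fixed number of stress scenarios and small agents and assets, its output is asymptotically optimal among all holdings with dispersed ownership. For equal sizes and exchangeable shocks, we identify both extremes among holdings of vanishing concentration: banded portfolios are asymptotically the cheapest to rescue, and full diversification is asymptotically the most expensive.

## 1 Introduction

On September 28, 2022, the Bank of England began to buy long-dated government bonds in order to interrupt a spiral of forced sales. The sellers were leveraged funds with very similar portfolios, so that each sale lowered the collateral of all the others. The Bank spent about £19 billion in less than three weeks. Such episodes raise the question of how much of a rescue bill is due to debt, and how much is due to the way portfolios overlap.

Bertschinger et al. [4] model such spirals as *fire sale games*. Each agent keeps a fraction of her portfolio and must respect a leverage cap. When sales are settled at post-sale prices, the equilibria form a complete lattice. The maximal equilibrium is socially optimal, but the minimal one can be a total collapse, even if nobody needs to sell. Those authors explore the role of diversification by simulation, and they suggest rescue arrangements that are set up in normal times.

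These observations lead to a design problem. In normal times, agents can swap assets without changing the value of any portfolio. Later a shock arrives, and a regulator injects cash until keeping everything is the only equilibrium. Which holdings make this rescue cheapest, and what does it cost? The objective involves the minimal fixed point of a discontinuous map in high dimension. We show that in large markets the problem nevertheless reduces to a convex program.

### 1.1 Related Work

The game in [4] builds on the stress-testing model of Cont and Schaanning [7]. Wagner [17] and Capponi and Weber [5] study the conflict between diversifying each portfolio and keeping portfolios different from each other. Pichler et al. [15] rearrange holdings numerically to reduce an index of systemic risk.

Awiszus et al. [2] solve a design problem with the same row and column constraints as ours. They use a first-order approximation of a linear model with a unique outcome, and find that full diversification is optimal for homogeneous assets. We keep defaults and multiple equilibria, and for our objective the conclusion is reversed.

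Jackson and Pernoud [10] study bailouts that remove bad equilibria in debt networks, and Como et al. [6] study targeting in supermodular games. In both works the network is fixed and the optimization problem is NP-hard.

Our methods are closest to two lines of work outside finance. Ellison [9] and Morris [12] showed that local interaction lets a risk-dominant action spread from a small group, and Morris showed that no network does this for a risk-dominated action. Pęski [14] extends both statements to binary coordination games with i.i.d. payoff shocks. There, a lattice selects the maximizer of a scalar area functional, every sufficiently fine network has an equilibrium near it, and complete graphs attain the extreme equilibria. Morris et al. [13] obtain related results for information design.

In coding theory, the same phenomenon is called threshold saturation by *spatial coupling* [11, 18]. Many copies of a fixed recursion are coupled along a line, and a potential of the single recursion determines the outcome.

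We borrow from these works the band structure, the use of a potential, and the idea of summing along a moving front. The market we start from, however, need not consist of copies or independent samples of anything. Every agent and asset may be different, and the potential has one variable per agent. Our error bounds do not depend on this dimension, and they need no unique maximizer and no gap in the potential. This uniformity lets us fix the holdings before the shock and optimize over them.

### 1.2 Our Contribution

Throughout, sales are even and are settled at post-sale prices, and price impact is Lipschitz. All errors are additive and are measured as fractions of the market's value.

The central notion is that of a *covered* profile. Roughly, a profile is covered if every further joint sale would repay the debt attached to the sold assets, provided that it is executed gradually along the price curves. The revenue of such a sale is an area under these curves. Nobody trades at these prices in the game, yet they determine which outcomes can be enforced.

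In Section 3, we show that covering is necessary. For every holdings matrix, the minimal equilibrium is covered, up to a payment proportional to the Herfindahl index of ownership (Theorem 1).

In Section 4, we prove the converse, which is our main result. We give a random rearrangement of the holdings, called *banding*, that uses no information about balance sheets or price curves. Suppose that the Herfindahl indices of ownership and of portfolios are at most $\eta$. After banding, in every scenario, an expected payment of $O(\eta^{1/4})$ pushes all equilibria above any given covered profile (Theorem 2). Hence the expected rescue cost equals, up to this error, the cost of making the no-sale profile covered (Corollary 1). We call this the *area law*.

The covering cost is convex in the holdings. In Section 5, we use this to design holdings in polynomial time (Theorem 3). With $S$ scenarios, and agents and assets of size at most $\delta$, the result competes with every holdings matrix up to $O(\delta^{1/(S+4)})$ plus a multiple of that matrix's ownership index. Against a given polytope of matrices with small concentration, the error does not depend on $S$.

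In Section 6, we turn to diversification. For equal sizes and exchangeable shocks, banded holdings are asymptotically best and full diversification is asymptotically worst among holdings of vanishing concentration (Theorem 4). The optimal cost has an explicit formula.

## 2 Preliminaries

### 2.1 The Model

There are $n$ agents and $m$ assets. In normal times, asset $j$ has total value $\pi_j>0$, and agent $i$ owns a portfolio of value $w_i>0$. We normalize $\sum_i w_i=\sum_j\pi_j=1$. A *holdings matrix* $x\ge0$ gives the share $x_{ij}$ of asset $j$ that agent $i$ owns. Writing $\mu_{ij}=\pi_jx_{ij}$, we require
$$\sum_i\mu_{ij}=\pi_j,\qquad \sum_j\mu_{ij}=w_i .$$
Any two holdings matrices thus differ by swaps that preserve all portfolio values in normal times.

A *scenario* $\omega$ specifies illiquid assets $a_i^I>0$ and liabilities $l_i$ for every agent. It also specifies a strictly increasing, $\Lambda$-Lipschitz price curve $g_j:[0,1]\to[0,1]$ for every asset. A value $g_j(1)<1$ represents a fundamental loss. The leverage cap is $\lambda>1$. Constants in $O(\cdot)$ depend only on $\lambda$ and $\Lambda$.

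The holdings and the scenario define a fire sale game as in [4] with $\alpha=1$, except that we also allow $g_j(0)>0$. Agent $i$ keeps a fraction $y_i\in[0,1]$ of her portfolio. The unsold share of asset $j$ is $x_j(y)=\sum_i x_{ij}y_i$, and its price is $\pi_jg_j(x_j(y))$. At these prices, the initial portfolio of agent $i$ is worth
$$V_i(y)=\sum_j\mu_{ij}\,g_j(x_j(y))\in[0,w_i].$$

If she has received cash $b_i\ge0$, her equity is $e_i(y)=a_i^I-l_i+b_i+V_i(y)$. Her leverage constraint is $a_i^I+y_iV_i(y)\le\lambda e_i(y)$. Her utility is $e_i(y)$ if this constraint holds or $y_i=0$, and $-\infty$ otherwise. An *equilibrium* is a pure Nash equilibrium.

Define
$$d_i=\bigl(l_i-(1-1/\lambda)a_i^I\bigr)^+,\qquad c_i=(d_i-b_i)^+,\qquad \phi(z)=\frac{\lambda}{\lambda-z}.$$
Then the leverage constraint is equivalent to
$$V_i(y)\ge c_i\,\phi(y_i).\tag{1}$$
We call $d_i$ the *initial debt* of agent $i$ and $c_i$ her *debt*. A rescue is a choice of debts $0\le c\le d$, at cost $\sum_i(d_i-c_i)$. We often use that $\phi$ is strictly increasing and at least $1$ on $[0,1]$.

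### 2.2 Basic Properties

Part (a) below is essentially the lattice theorem of [4]. We include the short argument.

**Proposition 1.** *Let $\Phi$ be the best-response function.*

*(a) $\Phi$ is monotonic. There is a minimal equilibrium $\underline y$, and $\underline y\le y$ whenever $\Phi(y)\le y$.*

*(b) If $y$ is an equilibrium, $z\in[0,1]$ and $V_i(y)\ge c_i\phi(z)$, then $y_i\ge z$.*

*Proof.* Equity is strictly increasing in $y_i$. So $\Phi_i(y)$ is the largest strategy satisfying (1) against $y_{-i}$, or $0$ if there is none. Raising $y_{-i}$ preserves (1), and (a) follows from the Knaster–Tarski theorem [16]. In (b), if $y_i<z$, then $V_i(z,y_{-i})\ge V_i(y)\ge c_i\phi(z)$. Hence $\Phi_i(y)\ge z$, a contradiction. ∎

### 2.3 Rescue Cost and Concentration

Let $\mathbf 1$ be the profile in which nothing is sold.

**Definition 1.** The *rescue cost* $R(x,\omega)$ is the infimum of $\sum_i(d_i-c_i)$ over all $0\le c\le d$ for which $\mathbf 1$ is the only equilibrium. ◁

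We measure the concentration of ownership and of portfolios by their average Herfindahl indices,
$$H(x)=\sum_{i,j}\frac{\mu_{ij}^2}{\pi_j},\qquad P(x)=\sum_{i,j}\frac{\mu_{ij}^2}{w_i},\qquad \eta(x)=\max\{H(x),P(x)\}.$$
Note that $1/n\le H(x)\le\eta(x)\le1$. If no position exceeds 1% of the asset or 1% of the portfolio, then $\eta(x)\le0.01$. By the Cauchy–Schwarz inequality,
$$\sum_j\Bigl(\sum_i\mu_{ij}^2\Bigr)^{1/2}\le\sqrt{\eta(x)},\qquad \sum_i\Bigl(\sum_j\mu_{ij}^2\Bigr)^{1/2}\le\sqrt{\eta(x)}.\tag{2}$$

The following example, modeled on Ellison's ring [9], shows how much the holdings can matter.

**Example 1.** Let $m=n$, $w_i=\pi_j=1/n$, $g_j(z)=z$ and $d_i=\theta/n$ with $\theta\le1$.

First consider full diversification, $x_{ij}=1/n$. Sort the debts so that $c_1\le\dots\le c_n$, and suppose that $c_i\ge i/n^2$ for some $i$. Let $y$ be the profile in which agents $1,\dots,i-1$ keep everything and the others sell everything. Then $\Phi(y)\le y$, so there is an equilibrium with sales. Hence
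$$R\ge\frac1n\sum_i(\theta-i/n)^+\ge\theta^2/2-1/n.$$

Now let agent $i$ own a share $1/k$ of each of the assets $i-k+1,\dots,i$ (mod $n$), and pay off the debts of $k-1$ consecutive agents. If an agent and her $k-1$ predecessors keep everything, her portfolio is worth at least $(k+1)/(2kn)$. So if $\theta\phi(1)\le1/2$, induction along the ring shows that $\mathbf 1$ is the only equilibrium.

For $\lambda=10$, $\theta=0.45$, $n=1000$ and $k=10$, the first rescue costs more than 10% of the market. The second costs about 0.4%. ◁

## 3 Covered Profiles and the Minimal Equilibrium

**Definition 2.** A profile $y^*$ is *covered* for holdings $x$ and debts $c$ if, for all profiles $y\le y^*$,
$$\sum_j\pi_j\int_{x_j(y)}^{x_j(y^*)}g_j(z)\,dz\ \ge\ \sum_i c_i\int_{y_i}^{y_i^*}\phi(z)\,dz.\tag{3}$$
The *covering cost* $C(x,\omega)$ is the minimum of $\sum_i(d_i-c_i)$ over all $0\le c\le d$ for which $\mathbf 1$ is covered. ◁

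The left side of (3) is the revenue from selling down from $y^*$ to $y$ at volume-weighted average prices, as in [3]. The right side is the corresponding share of the debts, weighted by a factor between $1$ and $\lambda/(\lambda-1)$.

Equivalently, $y^*$ maximizes over the box $[0,y^*]$ the function
$$\Pi_c(y)=\sum_j\pi_j\int_0^{x_j(y)}g_j-\sum_ic_i\int_0^{y_i}\phi .$$
Its partial derivatives $V_i(y)-c_i\phi(y_i)$ are the slacks in (1). So $\Pi_c$ is a potential for the leverage constraints.

**Theorem 1.** *For all holdings $x$ and debts $c$, the minimal equilibrium is covered for the debts $c'_i=(c_i-\varepsilon_i)^+$, where $\varepsilon_i=\Lambda\sum_j\pi_jx_{ij}^2$. In particular,*
$$R(x,\omega)\ge C(x,\omega)-\Lambda H(x).$$

*Proof.* By changing her own strategy, agent $i$ changes $V_i$ by at most $\varepsilon_i$. Let $\underline y$ and $\Phi$ refer to the game with debts $c$. Among the maximizers of $\Pi_{c'}$ on $[0,\underline y]$, choose $\hat y$ with the largest sum of coordinates. We show that $\Phi(\hat y)\le\hat y$. Proposition 1(a) then gives $\hat y=\underline y$, as required.

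If $\hat y_i=\underline y_i$, then $\Phi_i(\hat y)\le\Phi_i(\underline y)=\hat y_i$.

Now let $\hat y_i<\underline y_i$. Then $c_i'>0$, since otherwise we could raise $\hat y_i$ without lowering $\Pi_{c'}$. Thus $c_i=c_i'+\varepsilon_i$. Optimality also gives $V_i(\hat y)\le c_i'\phi(\hat y_i)$. For every $z>\hat y_i$ we obtain
$$V_i(z,\hat y_{-i})\le c_i'\phi(\hat y_i)+\varepsilon_i\le c_i\phi(\hat y_i)<c_i\phi(z),$$
so $\Phi_i(\hat y)\le\hat y_i$.

The bound on $R$ follows from $\sum_i\varepsilon_i=\Lambda H(x)$. ∎

The covering cost is well behaved as a function of the holdings. For a matrix, $\|\cdot\|_1$ denotes the sum of the absolute values of its entries.

**Proposition 2.** *The function $C(\cdot,\omega)$ is convex, and $|C(x,\omega)-C(x',\omega)|\le(1+\Lambda)\|\mu-\mu'\|_1$.*

*Proof.* For $y^*=\mathbf 1$ and fixed $y$, the left side of (3) is concave in $x$, because each $g_j$ is increasing. The right side is linear in $c$. So the feasible pairs $(x,c)$ form a convex set, and $C(\cdot,\omega)$ is convex.

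Let $\mathbf 1$ be covered for $(x,c)$. Passing to $x'$ changes $V_i$ at every profile by at most
$$b_i=\sum_j|\mu_{ij}-\mu'_{ij}|+\Lambda\sum_j\mu_{ij}\sum_{i'}|x_{i'j}-x'_{i'j}|,$$
and $\sum_ib_i=(1+\Lambda)\|\mu-\mu'\|_1$. The left side of (3) is the integral of $\sum_iV_i\,dy_i$ along the segment from $y$ to $\mathbf 1$, so it drops by at most $\sum_ib_i(1-y_i)$. Hence (3) holds for $x'$ with coefficients $c_i-b_i$.

It also holds with $(c_i-b_i)^+$. To see this, first raise $y_i$ to $1$ wherever $c_i<b_i$, which can only lower the left side. ∎

## 4 Banded Portfolios

We now show that covered profiles can be enforced. The agents are placed on a ring, and each concentrates her holdings on nearby assets. A small group is rescued outright, and the guarantee that agents do not sell then moves around the ring.

Unlike in Example 1, an agent cannot be secured in a single step. Weak agents must wait for strong ones, and the last part of a portfolio needs higher prices than the first. We therefore begin by finding a suitable order.

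### 4.1 Schedules

Fix holdings $x$, debts $c$, a covered profile $y^*$ and an integer $k\ge1$. Let
$$\gamma=\frac1k\Bigl(\Lambda+\frac1{\lambda-1}\Bigr).$$
For each agent with $y_i^*>0$, we split $y_i^*$ into *tranches* $(i,h)$, $h=1,\dots,k$, of size $\beta_i=y_i^*/k$. The *requirement* of tranche $(i,h)$ is $q_{ih}=c_i\phi(h\beta_i)$. Let $U$ be the set of tranches. For $A\subseteq U$, let $y^A$ arise from $y^*$ by subtracting $\beta_i$ from coordinate $i$ for each $(i,h)\in A$.

**Lemma 1.** *If $y_i^*>0$, then $c_i\le w_i$. Moreover, for every $A\subseteq U$,*
$$\sum_j\pi_j\int_{x_j(y^A)}^{x_j(y^*)}\Bigl(g_j(z)-\frac\Lambda k\Bigr)dz\ \ge\sum_{(i,h)\in A}\beta_i\,(q_{ih}-\gamma w_i).$$

*Proof.* If $y_i^*>0$, the first-order condition for $\Pi_c$ at $y^*$ gives $c_i\phi(y_i^*)\le V_i(y^*)\le w_i$. This proves the first claim.

Since $\phi'\le\phi/(\lambda-1)$, it also shows that $c_i\phi$ has slope at most $w_i/(\lambda-1)$ on $[0,y_i^*]$. Hence
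$$\beta_i\Bigl(q_{ih}-\frac{w_i}{(\lambda-1)k}\Bigr)\le c_i\int_{(h-1)\beta_i}^{h\beta_i}\phi .$$
As $\phi$ is increasing, the right sides sum over $A$ to at most $\sum_ic_i\int_{y_i^A}^{y_i^*}\phi$. Now apply (3) with $y=y^A$, and use $\sum_j\pi_j\bigl(x_j(y^*)-x_j(y^A)\bigr)=\sum_{(i,h)\in A}\beta_iw_i$. ∎

A *schedule* assigns an integer time $s_{ih}\ge0$ to every tranche. For $\tau\in\mathbb Z$, it defines
$$
\begin{aligned}
Y_i(\tau)&=\beta_i\cdot|\{h: s_{ih}<\tau\}|,\\
K_j(\tau)&=\frac1k\sum_{r=0}^{k-1}\sum_ix_{ij}\,Y_i(\tau-r),\\
W_i(\tau)&=\frac1k\sum_{r=0}^{k-1}\sum_j\mu_{ij}\,g_j(K_j(\tau+r)),
\end{aligned}
$$
where $Y_i=0$ if $y_i^*=0$. Here $\tau$ is the time since the front passed a given position of the ring. By then, we plan that agent $i$ keeps at least $Y_i(\tau)$, that a share $K_j(\tau)$ of asset $j$ is kept, and that portfolio $i$ is worth $W_i(\tau)$. All three functions are non-decreasing.

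Call tranche $(i,h)$ *funded* if $W_i(s_{ih})\ge q_{ih}-2\gamma w_i$.

**Lemma 2.** *There is a schedule in which every tranche is funded. It is reached by at most $k|U|^2$ steps, each of which moves one tranche.*

*Proof.* Let $T=k|U|$, and start with all times equal to $T$. We maintain that all times lie in $\{0,\dots,T\}$ and that every tranche with time below $T$ is funded. Moving a tranche earlier can only increase the functions $Y_i,K_j,W_i$, so other funded tranches stay funded. It therefore suffices to show the following: while some time equals $T$, some tranche with positive time is funded after being moved one step earlier.

If some time equals $T$, fewer than $|U|$ tranches have a time below $T$. So one of the $|U|$ consecutive blocks of length $k$ in $\{0,\dots,T-1\}$ contains no scheduled time. Let this block be $\{\tau_0-k,\dots,\tau_0-1\}$, and let $A\ne\emptyset$ be the set of tranches with time at least $\tau_0$. Then $K_j(\tau_0)=x_j(y^A)$, and $K_j(\tau)=x_j(y^*)$ for large $\tau$.

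For every $\tau$,
$$K_j(\tau+1)-K_j(\tau)=\frac1k\sum_{(i,h):\ 0\le\tau-s_{ih}<k}x_{ij}\beta_i\ \le\ \frac1k.\tag{4}$$
For $\tau\ge\tau_0$, only tranches in $A$ occur in this sum. Exchanging the order of summation gives
$$\sum_{(i,h)\in A}\beta_iW_i(s_{ih})=\sum_j\pi_j\sum_{\tau\ge\tau_0}g_j(K_j(\tau))\bigl(K_j(\tau+1)-K_j(\tau)\bigr).$$
The inner sum is a Riemann sum for $g_j$ on $[x_j(y^A),x_j(y^*)]$ with mesh at most $1/k$. So the right side is at least the left side in Lemma 1.

Hence some $(i,h)\in A$ has $W_i(s_{ih})\ge q_{ih}-\gamma w_i$. By (4),
$$W_i(s_{ih}-1)\ge W_i(s_{ih})-\Lambda w_i/k\ge q_{ih}-2\gamma w_i .$$
Since $s_{ih}\ge\tau_0\ge1$, this tranche can be moved. The sum of all times starts at $k|U|^2$ and falls by one in each step. ∎

### 4.2 Random Banding

**Definition 3.** Let $\eta=\eta(x)$ and $k=\lceil\eta^{-1/4}\rceil$. The *banding* $\tilde x$ of $x$ is constructed as follows.

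1. Give each agent $i$ a position $t_i$ and each asset $j$ a position $t'_j$, independently and uniformly in $\{0,\dots,k^2-1\}$. Let $r_{ij}=(t_i-t_j')\bmod k^2$.
2. Set $\nu_{ij}=k\mu_{ij}$ if $r_{ij}<k$, and $\nu_{ij}=0$ otherwise.
3. Scale every row of $\nu$ whose sum exceeds $w_i$ down to sum $w_i$. Then scale every column whose sum exceeds $\pi_j$ down to sum $\pi_j$. Call the result $\nu'$.
4. Let $\rho_i$ and $\rho_j'$ be the amounts by which row $i$ and column $j$ of $\nu'$ fall short, and let $D=\sum_i\rho_i=\sum_j\rho'_j$. Set $\tilde\mu_{ij}=\nu'_{ij}+\rho_i\rho_j'/D$, omitting the last term if $D=0$. Finally, set $\tilde x_{ij}=\tilde\mu_{ij}/\pi_j$. ◁

Steps 3 and 4 are the rounding procedure of Altschuler et al. [1]. They ensure that $\tilde x$ is always a holdings matrix. The construction does not depend on the scenario.

Within any one row, and within any one column, the offsets $r_{ij}$ are independent and uniform. Also, $\mathbb E\nu_{ij}=\mu_{ij}$ and $\mathbb E\nu_{ij}^2=k\mu_{ij}^2$. The next lemma shows that banding keeps concentration small and barely changes the agents' returns.

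**Lemma 3.** *The banding satisfies:*

*(a) $\mathbb E\|\tilde\mu-\nu\|_1\le6\sqrt{k\eta}$.*

*(b) $\mathbb E\,\eta(\tilde x)=O(\sqrt\eta)$.*

*(c) For every fixed $v\in[0,1]^m$, we have $\mathbb E\sum_i\bigl|\sum_j(\tilde\mu_{ij}-\mu_{ij})v_j\bigr|\le7\sqrt{k\eta}=O(\eta^{3/8})$.*

*Proof.* (a) Let $\Delta=\sum_i|\sum_j\nu_{ij}-w_i|+\sum_j|\sum_i\nu_{ij}-\pi_j|$. Bounding each expected deviation by the standard deviation and using (2) gives $\mathbb E\Delta\le2\sqrt{k\eta}$. Step 3 removes mass at most $\Delta$. Step 4 adds mass $D=1-\|\nu'\|_1\le2\Delta$.

(b) We use $\rho_j'\le\pi_j$, $\rho_i\le w_i$ and $\|\rho\|_2\le D$ to get
$$H(\tilde x)\le2\sum_{i,j}\frac{\nu_{ij}^2}{\pi_j}+\frac{2\|\rho\|_2^2}{D}\le2\sum_{i,j}\frac{\nu_{ij}^2}{\pi_j}+2\|w\|_2 .$$
By Jensen's inequality, $\|w\|_2^2=\sum_i(\sum_j\pi_jx_{ij})^2\le H(x)$. So $\mathbb EH(\tilde x)\le2k\eta+2\sqrt\eta$. The bound for $P$ follows by exchanging rows and columns.

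(c) With $\nu$ in place of $\tilde\mu$, the variance bound and (2) give $\sqrt{k\eta}$. Now add (a). ∎

We also need to control sampling errors at all times simultaneously. Schedules can be very long, but monotonicity makes their length irrelevant.

**Lemma 4.** *Let $F$ be a continuous non-decreasing function from a compact subset of $\mathbb R$ to $[0,1]$. Let $\hat F\ge0$ be a random non-decreasing function with $\mathbb E(\hat F(\tau)-F(\tau))^2\le\sigma^2$ for all $\tau$. Then, for every integer $k\ge1$,*
$$\mathbb E\sup_\tau\,(F(\tau)-\hat F(\tau))^+\le 1/k+\sqrt k\,\sigma .$$

*Proof.* For $a=1,\dots,k$, let $\tau_a$ be the first point at which $F\ge a/k$, if there is one. If $F(\tau)<1/k$, the difference at $\tau$ is below $1/k$. Otherwise, take the largest $a$ with $a/k\le F(\tau)$. Then $\tau_a\le\tau$, and
$$F(\tau)-\hat F(\tau)\le1/k+F(\tau_a)-\hat F(\tau_a).$$
Finally, the expected maximum of at most $k$ variables with second moments at most $\sigma^2$ is at most $\sqrt k\sigma$. ∎

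### 4.3 Equilibria After Banding

**Theorem 2.** *Let $\tilde x$ be the banding of $x$, and let $\eta=\eta(x)$. Consider any scenario, any debts $c$, and any profile $y^*$ that is covered for $(x,c)$. Then there are payments $b\ge0$, depending on the positions, with*
$$\mathbb E\sum_ib_i=O(\eta^{1/4}),$$
*such that the following holds for every outcome of the banding. In the game with holdings $\tilde x$ and debts $(c-b)^+$, every equilibrium $y$ satisfies $y\ge y^*$ and*
$$\sum_j\pi_jg_j(\tilde x_j(y))\ge\sum_j\pi_jg_j(x_j(y^*))-\sum_ib_i .$$

*Proof.* Take a schedule from Lemma 2 for $k=\lceil\eta^{-1/4}\rceil$. It does not depend on the positions.

*The payments.* Define the sampled versions of $K_j$ and $W_i$ by
$$\hat K_j(\tau)=\sum_i\frac{\nu_{ij}}{\pi_j}\,Y_i(\tau-r_{ij}),\qquad \hat W_i(\tau)=\sum_j\nu_{ij}\,g_j(K_j(\tau+r_{ij})).$$
Each is a sum of independent terms. Their means are $K_j(\tau)$ and $W_i(\tau)$. Their variances are at most $k\sum_i\mu_{ij}^2/\pi_j^2$ and $k\sum_j\mu_{ij}^2$, respectively. All four functions are non-decreasing and vary only on a fixed finite range of $\tau$. Let
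$$
\begin{aligned}
\xi_j&=\max_\tau\,(K_j(\tau)-\hat K_j(\tau))^++\frac1{\pi_j}\sum_i|\tilde\mu_{ij}-\nu_{ij}|,\\
\zeta_i&=\max_\tau\,(W_i(\tau)-\hat W_i(\tau))^++\sum_j|\tilde\mu_{ij}-\nu_{ij}|.
\end{aligned}
$$
Apply Lemma 4 to $K_j$ and to $W_i/w_i$. Together with (2) and Lemma 3(a), this bounds both $\mathbb E\sum_j\pi_j\xi_j$ and $\mathbb E\sum_i\zeta_i$ by $1/k+7k\sqrt\eta$.

Call agent $i$ a *seed* if $t_i<k$ or $t_i\ge k^2-k$. This has probability at most $2/k$. We pay
$$b_i=2\gamma w_i+\zeta_i+\Lambda\sum_j\tilde\mu_{ij}\xi_j,$$
plus $w_i$ if $i$ is a seed. Since $\sum_i\tilde\mu_{ij}=\pi_j$, the expected total is at most
$$2\gamma+(1+\Lambda)(1/k+7k\sqrt\eta)+2/k=O(\eta^{1/4}).$$

*The induction.* Let $y$ be an equilibrium of the new game, and let $\tilde V_i$ denote portfolio values under $\tilde x$. By Lemma 1, a seed with $y_i^*>0$ has no debt left and keeps everything. So $y_i\ge y_i^*$ for all seeds. We prove for all integers $\tau\ge0$ that
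$$y_i\ge Y_i(\tau-t_i)\quad\text{for all agents }i.\tag{5}$$
For $\tau=0$ the right side is zero. For seeds, (5) holds at all times.

Assume (5) for $\tau$, and let $i$ be an agent who is not a seed. Consider an asset $j$ with $r_{ij}<k$ and an agent $i'$ with $r_{i'j}<k$. Since $k\le t_i<k^2-k$, no position wraps around the ring. Thus $t_j'=t_i-r_{ij}$ and $t_{i'}=t_j'+r_{i'j}$. Applying (5) to all such $i'$ gives $\sum_{i'}\nu_{i'j}y_{i'}/\pi_j\ge\hat K_j(\tau-t_j')$. By the definition of $\xi_j$,
$$\tilde x_j(y)\ge K_j(\tau-t_i+r_{ij})-\xi_j .$$
Consequently,
$$
\begin{aligned}
\tilde V_i(y)&\ge\sum_{j:\,r_{ij}<k}\tilde\mu_{ij}\bigl(g_j(K_j(\tau-t_i+r_{ij}))-\Lambda\xi_j\bigr)\\
&\ge W_i(\tau-t_i)-\zeta_i-\Lambda\sum_j\tilde\mu_{ij}\xi_j .
\end{aligned}
$$

Let $(i,h)$ be any tranche with $s_{ih}\le\tau-t_i$. It is funded and $W_i$ is non-decreasing, so
$$\tilde V_i(y)\ge q_{ih}-b_i\ge(c_i-b_i)\,\phi(h\beta_i).$$
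As also $\tilde V_i(y)\ge0$, Proposition 1(b) gives $y_i\ge h\beta_i$. The largest such $h$ is at least the number of such tranches. Hence $y_i\ge Y_i(\tau+1-t_i)$, which is (5) for $\tau+1$.

*Conclusion.* For large $\tau$, (5) says that $y\ge y^*$. Evaluating $K_j$ and $\hat K_j$ at large $\tau$ then gives $\tilde x_j(y)\ge x_j(y^*)-\xi_j$. So the loss in market value is at most $\Lambda\sum_j\pi_j\xi_j\le\sum_ib_i$. ∎

Theorems 1 and 2 also apply when the budget is too small to stop all sales. Whatever a rescue guarantees under $x$ is guaranteed under $\tilde x$ at an extra expected cost of $O(\eta^{1/4})$. The same extra cost suffices to reach any global maximizer of $\Pi_c$, since such a profile is covered. For complete rescues we obtain an equality.

**Corollary 1 (Area law).** *For every holdings matrix $x$ and every scenario $\omega$,*
$$\bigl|\mathbb E\,R(\tilde x,\omega)-C(x,\omega)\bigr|=O(\eta(x)^{1/4}).$$

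*Proof.* The upper bound on $\mathbb ER(\tilde x,\omega)$ is Theorem 2 with $y^*=\mathbf 1$. Theorem 1 and convexity give $\mathbb ER(\tilde x,\omega)\ge C(\mathbb E\tilde x,\omega)-\Lambda\,\mathbb EH(\tilde x)$. Moreover, $\|\mathbb E\tilde\mu-\mu\|_1\le\mathbb E\|\tilde\mu-\nu\|_1$. The lower bound now follows from Proposition 2 and Lemma 3. ∎

## 5 Computing Near-Optimal Holdings

The area law lets us optimize $C$ in place of $R$. Condition (3) consists of infinitely many inequalities, but it has a compact approximation. We cut each price curve into $k$ slices and assign slices to tranches.

For a scenario $\omega$ and an integer $k\ge1$, consider variables $0\le c_i\le d_i$ and $f_{ihja}\ge0$, where $h,a\in\{1,\dots,k\}$. The constraints are
$$\sum_af_{ihja}=\frac{\mu_{ij}}k\quad\forall i,h,j,\qquad\qquad \sum_{i,h}f_{ihja}=\frac{\pi_j}k\quad\forall j,a,\tag{6}$$
$$\operatorname{val}_{ih}(f):=\sum_{j,a}f_{ihja}\,g_j\Bigl(\frac{a-1}k\Bigr)\ge\frac{c_i\,\phi(h/k)}k\quad\forall i,h.\tag{7}$$
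They are jointly linear in $(\mu,c,f)$.

**Lemma 5.** *If (6) and (7) hold, then $\mathbf 1$ is covered for $(x,c)$. Conversely, for every $x$ they have a solution with $\sum_i(d_i-c_i)\le C(x,\omega)+\gamma$.*

*Proof.* Let $(c,f)$ be a solution and $y$ a profile. Let $u_{ih}\in[0,1]$ be the fraction of the interval $[(h-1)/k,h/k]$ that lies above $y_i$. By (7), the right side of (3) is at most
$$\sum_{j,a}M_{ja}\,g_j\Bigl(\frac{a-1}k\Bigr),\qquad\text{where } M_{ja}=\sum_{i,h}u_{ih}f_{ihja}.$$
By (6), $M_{ja}\le\pi_j/k$ and $\sum_aM_{ja}=\pi_j(1-x_j(y))$. So the terms for asset $j$ total at most $\pi_j$ times the integral of $g_j$ over a subset of $[0,1]$ of measure $1-x_j(y)$. This integral is at most $\int_{x_j(y)}^1g_j$, which proves (3).

For the converse, let $c$ attain $C(x,\omega)$, and use the tranches of Section 4.1 with $y^*=\mathbf 1$. Define the surplus
$$\operatorname{sur}_{ih}(f)=\operatorname{val}_{ih}(f)-(q_{ih}-\gamma w_i)/k.$$
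If some $f\ge0$ satisfying (6) has no negative surplus, then (7) holds for the debts $(c_i-\gamma w_i)^+$, and we are done. Otherwise, the separating hyperplane theorem gives weights $z_{ih}\ge0$ with $\sum z_{ih}\operatorname{sur}_{ih}(f)<0$ for all $f\ge0$ satisfying (6).

We refute this with the greedy argument of Edmonds [8]. Sort the tranches by decreasing weight. For each asset $j$, let them take consecutive intervals of $[0,1]$ in this order, starting from the top, where tranche $(i,h)$ takes length $x_{ij}/k$. Let $f_{ihja}$ be $\pi_j$ times the length that it takes from $[(a-1)/k,a/k]$. Then (6) holds.

An initial segment $A$ of the order occupies exactly $[x_j(y^A),1]$ for each asset. By Lemma 1, its total surplus is non-negative. Summation by parts gives $\sum z_{ih}\operatorname{sur}_{ih}(f)\ge0$, a contradiction. ∎

For the algorithm, we assume rational input and that each $g_j$ can be evaluated exactly at rational points in polynomial time. Piecewise linear curves are an example.

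**Theorem 3.** *Let $\omega$ be drawn from an explicitly given distribution on $S$ scenarios. In each of the following cases, a randomized polynomial-time algorithm computes one holdings matrix $\tilde x$ and, for every scenario, payments that make $\mathbf 1$ the only equilibrium. Let $B$ be the expected total payment.*

*(a) Suppose that $w_i,\pi_j\le\delta\le1$ for all $i,j$. Then $\mathbb E\eta(\tilde x)=O(\delta^{2/(S+4)})$, and for every holdings matrix $x$,*
$$B\le\mathbb E\,R(x,\omega)+\Lambda H(x)+O(\delta^{1/(S+4)}).$$

*(b) Suppose that $\mathcal X$ is a non-empty polytope of holdings matrices, given by linear inequalities, with $\eta(x)\le\eta\le1$ on $\mathcal X$. Then $\mathbb E\eta(\tilde x)=O(\sqrt\eta)$, and for every $x\in\mathcal X$,*
$$B\le\mathbb E\,R(x,\omega)+O(\eta^{1/4}).$$
*Here $\tilde x$ is the banding of a member of $\mathcal X$ and need not itself lie in $\mathcal X$.*

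*Proof.* Use $k=n$ in (6) and (7). Form one linear program with common variables $\mu$ and a separate copy of $(c,f)$ for each scenario, and minimize the expected value of $\sum_i(d_i-c_i)$. Let the holdings range over all holdings matrices in case (a), and over $\mathcal X$ in case (b). By Lemma 5 and Theorem 1, the optimum is at most
$$\mathbb ER(x,\omega)+\Lambda H(x)+O(1/n)$$
for every admissible $x$. Note that $1/n\le\delta$ in case (a) and $1/n\le\eta$ in case (b).

In case (b), band the optimal holdings. By Lemma 5, $\mathbf 1$ is covered in every scenario, so Theorem 2 supplies the remaining payments. They are computable in polynomial time by Lemma 2. The bound on concentration is Lemma 3(b).

In case (a), we first lower the concentration. Let $L=\lfloor\delta^{-1/(S+4)}\rfloor$. Constraints (6) and (7) imply $c_i\le w_i$. In each scenario, round $c_i/w_i$ down to an element of $\{0,1/L,\dots,(L-1)/L\}$. This preserves feasibility and costs at most $1/L$. Group the agents by their vectors of $S$ rounded ratios, which gives at most $L^S$ groups.

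For a group $G$, let $w_G$ and $\mu_{Gj}$ be the sums over its members. For $i\in G$, replace each variable indexed by $i$ with $w_i/w_G$ times its sum over $G$. This leaves the debts unchanged and, by linearity, preserves all constraints. The new holdings satisfy
$$H=\sum_G\sum_{i\in G}\frac{w_i^2}{w_G^2}\sum_j\frac{\mu_{Gj}^2}{\pi_j}\le L^S\delta,\qquad P=\sum_G\sum_j\frac{\mu_{Gj}^2}{w_G}\le L^S\delta,$$
because $w_i\le\delta$, $\mu_{Gj}\le\pi_j\le\delta$ and $\sum_j\mu_{Gj}=w_G$. Since $L^S\delta\le\delta^{4/(S+4)}$, we conclude by banding these holdings as in case (b). ∎

## 6 Diversification

Under *full diversification*, $x^F_{ij}=w_i$, every agent holds the market portfolio. We now show that it plays two opposite roles in symmetric markets. It minimizes the expected covering cost, so its banding is asymptotically optimal. Without banding, it asymptotically maximizes the expected rescue cost among holdings of small concentration. We write $\bar g=\sum_j\pi_jg_j$ for the price curve of the market portfolio.

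### 6.1 The Best and the Worst Holdings

**Theorem 4.** *Let $w_i=1/n$ and $\pi_j=1/m$. Fix a scenario $\omega$. Let $\omega'$ assign its balance sheets to agents, and its price curves to assets, by independent uniformly random permutations. Then every holdings matrix $x$ satisfies*
$$C(x^F,\omega)-\Lambda H(x)\ \le\ \mathbb E\,R(x,\omega')\ \le\ R(x^F,\omega)+O(\eta(x)^{1/3}).$$
*Full diversification has cost exactly $R(x^F,\omega)$, and its banding has expected cost $C(x^F,\omega)\pm O(\min(n,m)^{-1/4})$.*

By conditioning, the theorem applies whenever balance sheets and price curves are separately exchangeable, for example i.i.d. given a common factor.

*Proof.* Both $R(x^F,\cdot)$ and $C(x^F,\cdot)$ are invariant under the permutations, and $\eta(x^F)=1/\min(n,m)$. So the last sentence follows from Corollary 1.

Permuting the scenario is equivalent to permuting the rows and columns of $x$, and the average of the permuted matrices is $x^F$. Convexity gives $\mathbb EC(x,\omega')\ge C(x^F,\omega)$, and Theorem 1 yields the lower bound.

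For the upper bound, take debts $c$ for which $\mathbf 1$ is the only equilibrium under $x^F$. Let $c_i'=(c_i-\Lambda/n^2)^+$. For $K\in[0,1]$, let $\psi_i(K)$ be the largest $z\in[0,1]$ with $c_i'\phi(z)\le\bar g(K)/n$, or $0$ if there is none. The functions $\psi_i$ and their average $F=\frac1n\sum_i\psi_i$ are continuous and non-decreasing. We claim that
$$F(K)\le K\quad\Longrightarrow\quad\psi_i(K)=1\text{ for all }i.\tag{8}$$

To see this, consider the profile $y_i=\psi_i(K)$ under $x^F$ with debts $c$. If $y_i<1$, then $c_i'>0$, and every $z>y_i$ satisfies
$$V_i(z,y_{-i})\le\bar g(K)/n+\Lambda/n^2<c_i'\phi(z)+\Lambda/n^2\le c_i\phi(z).$$
So $\Phi(y)\le y$, and Proposition 1(a) gives $y=\mathbf 1$. This proves (8).

Now apply the random permutations, moving $c_i'$ and $\psi_i$ along with the balance sheets. The functions $F$ and $\bar g$ do not change. Define
$$\xi_j=\max_K\Bigl(F(K)-\sum_ix_{ij}\psi_i(K)\Bigr)^+,\qquad \zeta_i=\max_K\Bigl(\frac{\bar g(K)}n-\sum_j\mu_{ij}g_j(K)\Bigr)^+.$$
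For fixed $K$, the two random sums have means $F(K)$ and $\bar g(K)/n$. Draws without replacement have non-positive covariances, so the variances are at most $\sum_ix_{ij}^2$ and $\sum_j\mu_{ij}^2$. Lemma 4 with $k=\lceil\eta(x)^{-1/3}\rceil$ and (2) show that the payments
$$b_i=\zeta_i+\Lambda\sum_j\mu_{ij}\xi_j$$
have expected total at most $(1+\Lambda)\bigl(1/k+\sqrt{k\eta(x)}\bigr)=O(\eta(x)^{1/3})$.

Let $y$ be an equilibrium under $x$ with debts $(c'-b)^+$. Set $K=\min\{1,\min_j(x_j(y)+\xi_j)\}$. Then
$$V_i(y)\ge\sum_j\mu_{ij}\bigl(g_j(K)-\Lambda\xi_j\bigr)\ge\bar g(K)/n-b_i .$$
Proposition 1(b) gives $y_i\ge\psi_i(K)$ for all $i$. Hence $x_j(y)+\xi_j\ge F(K)$ for all $j$, and so $K\ge F(K)$. By (8), $y=\mathbf 1$.

This rescue costs at most $\Lambda/n+\sum_ib_i$ more than the rescue $c$ under $x^F$. Since $1/n\le\eta(x)$, the bound follows. ∎

### 6.2 The Optimal Cost

The value $C(x^F,\omega)$ can be found by a one-dimensional search. The cheapest way to reach coverage is to cap the ratio of debt to portfolio value at a common level. This holds for arbitrary sizes.

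**Proposition 3.** *Under $x^F$, the profile $\mathbf 1$ is covered for debts $c$ if and only if*
$$\sum_i\int_0^1\bigl(c_i\phi(z)-rw_i\bigr)^+dz\le\int_0^1\bigl(\bar g(z)-r\bigr)^+dz\quad\text{for all }r\ge0.\tag{9}$$
*Moreover, $C(x^F,\omega)=\sum_i(d_i-\vartheta^*w_i)^+$, where $\vartheta^*$ is the largest $\vartheta\in[0,1]$ such that $c_i=\min(d_i,\vartheta w_i)$ satisfies (9).*

*Proof.* For a profile $y$, let $K=\sum_iw_iy_i$. Subtracting $r(1-K)$ from both sides turns (3) into
$$\sum_i\int_{y_i}^1(c_i\phi-rw_i)\le\int_K^1(\bar g-r).$$
All integrands are non-decreasing. So the maxima of the two sides, over $y$ and over $K$ respectively, are the two sides of (9). Choosing a maximizing $y$ shows that (3) implies (9). Conversely, given $y$, choose $r=\bar g(K)$. Then the right side is maximal at $K$, and (9) implies (3).

The left side of (9) has the form $\sum_iw_i\chi_r(c_i/w_i)$ with $\chi_r$ convex. Let $c\le d$ satisfy (9). By Lemma 1, $c\le w$, so there is a $\vartheta\in[0,1]$ such that $\hat c_i=\min(d_i,\vartheta w_i)$ has the same sum as $c$.

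Let $\sigma$ be a subgradient of $\chi_r$ at $\vartheta$. For each $i$, either $\hat c_i=\vartheta w_i$ or $c_i\le\hat c_i<\vartheta w_i$. In both cases, convexity gives
$$w_i\chi_r(\hat c_i/w_i)-w_i\chi_r(c_i/w_i)\le\sigma(\hat c_i-c_i).$$
Summing over $i$ shows that $\hat c$ satisfies (9) at the same cost. ∎

**Example 2.** Return to Example 1, with $\lambda\ge2$. By Proposition 3, we may take equal debts $\vartheta/n$. Since $z\mapsto\int_z^1\phi$ is concave, it suffices to test (3) on profiles with equal entries. The condition becomes $\int_K^1(z-\vartheta\phi(z))\,dz\ge0$ for all $K$.

The integrand has the sign of $z(1-z/\lambda)-\vartheta$, which is increasing on $[0,1]$. So only $K=0$ matters, and
$$C(x^F,\omega)=(\theta-\theta_c)^+,\qquad\theta_c=\Bigl(2\lambda\ln\frac\lambda{\lambda-1}\Bigr)^{-1}.$$

This is a sharp threshold as $n\to\infty$. For $\theta\le\theta_c$, banded holdings can be rescued with a vanishing fraction of the market, whereas full diversification needs at least $\theta^2/2-1/n$. For $\theta>\theta_c$, every holdings matrix with $H\to0$ needs at least $\theta-\theta_c-o(1)$, and banding attains this.

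For $\lambda=10$ we have $\theta_c\approx0.475$, although $\mathbf 1$ remains an equilibrium without any rescue up to $\theta=0.9$. ◁

## 7 Discussion and Conclusions

When ownership and portfolios are both dispersed, the cost of ruling out fire sales splits into two parts. One is the covering cost, which is convex and depends continuously on the holdings. The rest is due to the fine structure of portfolio overlap, and it can be a constant fraction of the market. Banding removes it asymptotically. By Lemma 3, it does so while leaving returns almost unchanged, so the usual benefit of diversification is retained.

Neither kind of dispersion can simply be dropped. If each agent in Example 1 is the sole owner of one asset, she internalizes her price impact. For $\lambda=10$ and $\theta=0.9$, no rescue is then needed, although $\mathbf 1$ is not covered. If instead all agents share a single asset, there is only one holdings matrix, and swaps cannot remove the cost of at least $\theta^2/2-1/n$.

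Our general bounds are asymptotic, and we do not claim that the exponent $1/4$ is optimal. The regulator must also observe the scenario before making payments, although not before arranging the holdings. It remains open whether a similar law holds for non-even sales, and whether agents who choose their own portfolios can be induced to form a band.
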